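\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sd}{\mathbin{\triangle}}
\allowdisplaybreaks

\title{How well can sparse ratings be aggregated?\\
Minimax rates in terms of the disagreement between users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people rate on personal scales, consensus scores can be defined through the Wasserstein barycenter of their rating distributions. We determine how accurately these scores can be estimated when each of $n$ users rates only $k$ of $M$ items, chosen uniformly at random. Let $m=nk/M$, let $D=\min\{k,\sqrt{k\log n}\}$, and let $\tau\in[0,1]$ bound the expected largest discrepancy between two users' top-$j$ lists. We assume that the consensus scores have no large gaps, that the consensus order holds with a margin, that $m$ is at least a fixed power of $n$, and that $M/D^2$ exceeds a constant. The minimax mean absolute error is then of order
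\[
n^{-1/2}+(nk^2\log n)^{-1/3}+(km)^{-1}+\min\{\tau,\ \sqrt\tau\,(m^{-1/2}+D^{-1})\}
\]
for every $\tau$, up to an additive $1/M$ in the lower bound. Both the standard average and rescaling to the empirical barycenter can miss this rate by polynomial factors. Our estimators learn a pilot ranking and then estimate only each user's deviation from it. We also find the minimax rate in terms of Kendall's $W$, provided that $W$ is not too close to $1$.
\end{abstract}

\noindent{\footnotesize\textbf{2020 Mathematics Subject Classification.} 62G05 (Primary); 62C20, 62F07, 49Q22 (Secondary).}

\section{Introduction}

A rating mixes two things: where the item stands in the user's order of preference, and how that user turns positions into numbers. Raban \cite{Raban} proposed a definition of consensus that separates them. The consensus scale is the Wasserstein-2 barycenter of the users' rating distributions, and the consensus order is the order of the mean ratings after all users have been transported to that scale. If all $n$ users rate all of a fixed set of items, the rating estimator of \cite{Raban} recovers the consensus scores at rate $1/\sqrt n$.

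In real data each user rates a small part of the catalogue, so personal scales are never observed. The incomplete-data theorem of \cite{Raban} assumes that a user's empirical quantile function is unbiased for the true one. At the top quantile, this forces every user to rate one of their favorite items with probability one. It therefore fails when users without ties rate random proper subsets, and the question of what can be learned from sparse ratings remains. The answer turns out to depend on how much the users agree.

\begin{example}
A user has rated 100 of 20{,}000 films and places film A in the middle. If we ignore which films the other 99 are, we know the percentile of A in this user's full order to within about 5 points. Now suppose that we know a good consensus ranking, and that the user departs from it in only four of the 99 comparisons with A. We can start from the consensus percentile of A and correct it using these four inversions. The sampling error is then that of four rare events, about 2 points.
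\end{example}

\paragraph*{Our contributions.}
Let each of $n$ users rate a uniformly random set of $k$ out of $M$ items, and put
\[
m:=\frac{nk}{M},\qquad D:=\min\{k,\sqrt{k\log n}\},\qquad \varepsilon:=\frac1{\sqrt m}+\frac1D .
\]
Thus $m$ is the mean number of ratings per item. We assume that $m\ge n^\gamma$ for a fixed $\gamma>0$, that $M/D^2$ is large enough, that the barycenter has a Lipschitz quantile function, and that the consensus order holds with a margin. Individual scales are arbitrary and may depend on the user's preferences. Disagreement is measured by a number $\tau\in[0,1]$, defined in Section~\ref{sec:model}.

Our main result, Theorem~\ref{thm:main}, says that under these assumptions the minimax mean absolute error for the consensus scores has order
\begin{equation}\label{eq:rate}
\rho(\tau):=\frac1{\sqrt n}+\frac1{(nk^2\log n)^{1/3}}+\frac1{km}+\min\{\tau,\ \varepsilon\sqrt\tau\}.
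\end{equation}
The upper bound holds for every $\tau$. The lower bound matches it up to a constant whenever $\rho(\tau)$ exceeds a constant multiple of $1/M$, the spacing between adjacent ranks. The first term is the cost of sampling users. The second is the cost of seeing each scale at only $k$ points, and the third is the cost of sorting the items. The last is the cost of disagreement, and it changes form at $\tau=\varepsilon^2$.

Second, we show that the two existing rules can be far from optimal (Proposition~\ref{prop:old}). The average has worst-case error of order $m^{-1/2}+\tau$. Rescaling to the empirical barycenter has worst-case error at least of order $1/D$, even if $\tau=0$. The same is true of every rule that estimates the consensus scale without the item labels.

Third, we connect accuracy with the classical measure of concordance. If Kendall's $W$ is at least $1-\delta$, where $\delta\ge\max\{1/m,(\log n/k)^3\}$, then the minimax rate in both $L^1$ and $L^2$ is
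\[
n^{-1/2}+\sqrt{\delta/m}+\delta^{1/6}(k\log n)^{-1/2},
\]
with the same proviso about $1/M$ (Theorem~\ref{thm:W}).

\paragraph*{Related work.}
The closest results concern the barycenter of random distributions on the line, observed through $k$ \emph{unlabeled} draws from each. Bigot et al.\ \cite{BGKL} analyzed the empirical barycenter. Peng et al.\ \cite{Peng} proved that the barycenter is not identifiable for bounded $k$, and expressed it through the laws of the individual CDF values; we use this representation. Bourarach, Heck and Patilea \cite{BHP} found the minimax $W_2$ rates. In our notation these are $n^{-1/2}+D^{-1/2}$ in general and $n^{-1/2}+D^{-1-s}$ for $s$-H\"older densities bounded below. The resolution $1/D$ appeared earlier for binomial mixtures \cite{TKV,VKVK}. These models have no items, and hence no order and no notion of agreement. We estimate scale and order together, and show that labels allow the unlabeled lower bounds to be beaten.

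Ranking from miscalibrated ratings is studied in \cite{WS}, and ranking from users who share an order but have unknown thresholds is studied in \cite{VSG}. The positional scoring rules that can be computed exactly from rankings of $k$ items are described in \cite{BS,HHT}.

Several of our tools are borrowed. The pilot ranking is refined in rounds, in the spirit of the multistage sorting of \cite{MWR}. The second term of \eqref{eq:rate} is an analogue, for $k$ inspection times, of the $(n\log n)^{-1/3}$ rate for interval censoring \cite{GW,Birge}. Lemma~\ref{lem:soft} switches between a plug-in estimate and an unbiased estimate of a bivariate polynomial, as in \cite{JHW}. The use of Bernstein coefficients and of moment matching follows \cite{LRSS,TKV,VKVK}; see also \cite{BMTW,BHP}. One lower bound uses a construction of \cite{GST}.

\paragraph*{Outline.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tools} collects elementary facts. Sections~\ref{sec:low} and~\ref{sec:high} construct estimators for small and large disagreement. Section~\ref{sec:main} gives the minimax theorem, and Section~\ref{sec:W} treats Kendall's $W$. The proofs are in the appendix.

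\section{A framework for sparse ratings}\label{sec:model}

\subsection{Users, data and consensus}

The items are $[M]=\{1,\dots,M\}$. Let $G:=\{1/M,2/M,\dots,1\}$ and $G^\circ:=G\setminus\{1\}$. For $A\subseteq[M]$, we write $|A|:=\#A/M$. Norms $\|\cdot\|_p$ on $[M]$ and $G$ refer to the uniform probability measure. A \emph{ranking} is a bijection $\pi:[M]\to G$. It \emph{sorts} a function $f$ if $f\circ\pi^{-1}$ is nondecreasing.

A \emph{population} is the law of a random function $\phi:[M]\to[0,1]$, the ratings a random user would give. Write
\[
\phi=q\circ\sigma,
\]
where $q:G\to[0,1]$ is the user's quantile function and $\sigma$ sorts $\phi$, with ties broken uniformly at random. Then $Q:=\E q$ is the quantile function of the barycenter. Let
\[
g(x):=\E[Q(\sigma(x))],
\]
and let $r$ be a ranking that sorts $g$. The \emph{consensus scores} are $\theta:=Q\circ r$. In the absence of ties, these are the scores determined by assumptions (A1) and (A2) of \cite{Raban}.

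Let $\phi_1,\dots,\phi_n$ be iid users. Let $S_1,\dots,S_n$ be independent uniform $k$-subsets of $[M]$, independent of the users. We observe $(x,\phi_i(x))$ for $x\in S_i$ and $1\le i\le n$. Estimators may be randomized.

\subsection{Assumptions}

For rankings $\sigma,\pi$ and $u\in\{0\}\cup G$, define
\[
\lambda_u(\sigma,\pi):=\big|\{\sigma\le u\}\sd\{\pi\le u\}\big|,\qquad d(\sigma,\pi):=\max_u\lambda_u(\sigma,\pi).
\]
The metric $d$ is the symmetric difference between top-$j$ lists \cite{FKS}, divided by $M$ and maximized over $j$. Fix $L\ge1$ and $\alpha\in(0,1/2]$. Let $\mathcal P(\tau)$ be the set of populations satisfying the following.
\begin{itemize}
\item[] (B1). (No large gaps): $Q$ is $L$-Lipschitz.
\item[] (B2). (Order with a margin): $g(y)-g(x)\ge\alpha(\theta(y)-\theta(x))$ whenever $r(x)<r(y)$.
\item[] (B3). (Disagreement): $\E[d(\sigma_1,\sigma_2)]\le\tau$ for two independent users.
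\end{itemize}
Assumption (B1) says that consecutive consensus scores differ by at most $L/M$. Assumption (B2) is the discrete form of the condition $g'\ge\alpha$ in \cite{Raban}, and it makes $\theta$ independent of the choice of $r$. In (B3), $\tau=0$ means universal preferences, while $\tau=1$ is no restriction.

The population version of Kendall's $W$ \cite{KBS} is the variance of $\E\sigma$ across items, divided by $v_M:=(1-M^{-2})/12$. Equivalently,
\begin{equation}\label{eq:W}
v_M(1-W)=\E\|\sigma-\E\sigma\|_2^2=\tfrac12\E\|\sigma_1-\sigma_2\|_2^2 .
\end{equation}

Finally, fix $\gamma\in(0,1)$. We assume throughout:
\begin{itemize}
\item[] (S). (Sampling regime): $n\ge3$, $k\ge2$, $m\ge n^\gamma$ and $M\ge C_0D^2$.
\end{itemize}
Here $C_0\ge1$ is an absolute constant, chosen in the proof of Proposition~\ref{prop:hidden}. The constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $L,\alpha,\gamma$. Note that $\sqrt k\le D\le k$ and $m\le n$.

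\section{Rankings, rearrangements and resampling}\label{sec:tools}

\begin{lemma}\label{lem:basic}
Let $\sigma,\pi$ be rankings, and let $p\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If $q:G\to[0,1]$ is nondecreasing, then
\[
\|q\circ\sigma-q\circ\pi\|_1=\sum_{u\in G^\circ}\big(q(u+\tfrac1M)-q(u)\big)\lambda_u(\sigma,\pi)\le d(\sigma,\pi).
\]
In particular, $\|\sigma-\pi\|_1=\frac1M\sum_{u\in G}\lambda_u(\sigma,\pi)$.
\item[(b)] $d(\sigma,\pi)^3/24\le\|\sigma-\pi\|_2^2\le d(\sigma,\pi)$.
\item[(c)] If $\wh r$ sorts a function $f$, then $\|\wh r-\pi\|_p\le2\|f-\pi\|_p$. Under (B2), we also have
\[
\|Q\circ\wh r-\theta\|_p\le\tfrac2\alpha\|f-g\|_p .
\]
\end{enumerate}
\end{lemma}

The next lemma lets us work with independent draws.

\begin{lemma}\label{lem:resample}
From a uniform $k$-subset $S$ and auxiliary randomness, one can generate $k$ iid uniform elements of $[M]$, all lying in $S$. Conditionally on $x\in S$, one can generate $k-1$ such elements.
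\end{lemma}

We call these the user's \emph{draws}. They are independent of $(q,\sigma)$. After breaking ties within $S$ at random, we may regard the order that $\sigma$ induces on $S$ as observed. Both of our estimators use three disjoint groups of $\lfloor n/3\rfloor$ users.

\section{Estimation when users nearly agree}\label{sec:low}

\subsection{A pilot ranking}

Suppose that we have a ranking $\pi$ and a fresh batch of users. If user $i$ rated $x$, take draws $X_1,\dots,X_{k-1}$ and set
\[
Z_i(x):=\pi(x)+\frac1{k-1}\sum_{j=1}^{k-1}\Big(\1\{\sigma_i(X_j)\le\sigma_i(x)\}-\1\{\pi(X_j)\le\pi(x)\}\Big).
\]
This is unbiased for $\sigma_i(x)$, and only inversions contribute to its variance. Let $\wh b(x)$ be the mean of $Z_i(x)$ over the raters of $x$ in the batch, or $\pi(x)$ if there are none. One \emph{round} replaces $\pi$ by a ranking that sorts $\wh b$.

Start from any ranking and run $T:=\lfloor m/30\rfloor$ rounds on disjoint batches from the first group. Number the rounds backwards, so that the last one is $j=0$. Round $j$ uses the smallest batch whose mean number $m_j$ of ratings per item is at least $3+2^{-j}m/20$. We have $\sum_jm_j\le4T+m/10\le m/4$, so there are enough users. From now on, $\pi$ denotes the output.

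\begin{proposition}[Accuracy of the pilot]\label{prop:pilot}
Assume (S) and (B1)--(B3), and let $\eta:=\tau+\frac1{km}+\frac1n$. For a user independent of $\pi$,
\[
\E\|\sigma-\pi\|_1+\E\|q\circ\sigma-q\circ\pi\|_1\lesssim\eta .
\]
\end{proposition}

\subsection{Estimating the scale from rating differences}

Regard functions on $G$ as step functions on the circle $(0,1]$, constant on the cells $(u-1/M,u]$. For a user in the second group, let $f:=\phi\circ\pi^{-1}$. Move the pilot position of each draw to a uniform point of its cell. This gives iid uniform points $U_1,\dots,U_k$ at which $f$ is observed.

Let $I$ be a dyadic interval with length $s$, center $c_I$ and normalized Haar function $\psi_I$. Put $R_s:=\max\{s,1/k\}$. Let $\kappa_I$ be the probability density on the circle proportional to
\[
\frac{\1\{|v-c_I|\le R_s/2\}}{s+|v-c_I|}.
\]
Since $\int\psi_I=0$, the statistic
\begin{equation}\label{eq:haar}
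\frac1{k(k-1)}\sum_{j\ne l}\psi_I(U_j)\,\kappa_I(U_l)\,\big(f(U_j)-f(U_l)\big)
\end{equation}
is unbiased for $\langle f,\psi_I\rangle$. Comparing nearby items removes most of the variance due to the user's scale. Spreading $\kappa_I$ over all distances from $s$ to $1/k$ gains the logarithm in \eqref{eq:rate}.

Let $h$ be the smallest power of $2$ that is at least $n^{-1/2}+(nk^2\log n)^{-1/3}$. Average \eqref{eq:haar} over the second group for every $I$ of length $s>h$, and estimate $\int f$ by the mean of all the observed values $f(U_j)$. Sum the resulting Haar series, average it over each cell, and clip it to $[0,1]$. Call the result $\wh Q_0$, and define $\wh\theta_0:=\wh Q_0\circ\pi$.

\begin{theorem}\label{thm:low}
Assuming (S) and (B1)--(B3),
\[
\E\|\wh\theta_0-\theta\|_1\lesssim\frac1{\sqrt n}+\frac1{(nk^2\log n)^{1/3}}+\frac1{km}+\tau .
\]
\end{theorem}

\section{Estimation when users disagree}\label{sec:high}

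The estimator $\wh\theta_0$ treats disagreement as bias. To correct for it, we must decide whether a set $A$ of low-rated items has size greater than a given level $v$. Write
\[
|A|-v=|A\setminus\{\pi\le v\}|-|\{\pi\le v\}\setminus A| .
\]
If the user is close to the pilot and $|A|$ is close to $v$, both terms on the right are small. We can then exploit the fact that polynomials have finer resolution near the endpoints of an interval. Let $K_h(z):=(1+|z|/h)^{-3}$.

\begin{lemma}[Threshold estimation relative to a pilot]\label{lem:soft}
Assume (S), and fix a ranking $\pi$ and $v\in\{0\}\cup G$. There is a statistic $Y_v(A)$, computed from $k-1$ iid uniform items and their membership in $A$, such that for every $A\subseteq[M]$,
\[
\big|\E Y_v(A)-\1\{p>v\}\big|\lesssim K_h(p-v),\qquad
\E\big(Y_v(A)-\1\{p>v\}\big)^2\lesssim\sqrt m\,K_h(p-v).
\]
Here
\[
p:=|A|,\qquad \lambda:=|A\sd\{\pi\le p\}|,\qquad h:=\frac{\sqrt\lambda}{D}+\frac1{D^2}.
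\]
\end{lemma}

The statistic does not use $\lambda$, so its resolution adapts to each user. We apply it twice.

\begin{itemize}
\item[] \textbf{Step 1.} (Scale): For each user $i$ in the second group, draw $t_i$ uniformly from $[0,1]$. Let $\wt Q(u)$ be the mean of $1-Y_{u-1/M}(\{\phi_i\le t_i\})$ over this group. Let $\wh Q$ be a nondecreasing $L$-Lipschitz function $G\to[0,1]$ that is closest to $\wt Q$ in least squares on $G':=G\cap[D^{-4/3},1-D^{-4/3}]$.

\item[] \textbf{Step 2.} (Order): For each item $x$, let $\wh g(x)$ be the mean of
\begin{equation}\label{eq:order}
\wh Q(\tfrac1M)+\sum_{v\in G^\circ}\big(\wh Q(v+\tfrac1M)-\wh Q(v)\big)\,Y_v(\{\sigma_i\le\sigma_i(x)\})
\end{equation}
over its raters $i$ in the third group, or $0$ if there are none.
\end{itemize}
Let $\wh r$ sort $\wh g$, and define $\wh\theta_1:=\wh Q\circ\wh r$.

\begin{theorem}\label{thm:high}
Assuming (S) and (B1)--(B3),
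\[
\E\|\wh\theta_1-\theta\|_2^2\lesssim\frac1n+\frac{1-W}m+\frac\tau{D^2}+\frac1{D^4}.
\]
\end{theorem}

\section{The minimax rate}\label{sec:main}

\begin{theorem}[Minimax rate for sparse ratings]\label{thm:main}
Assume (S). For every $\tau\in[0,1]$, with $\rho(\tau)$ as in \eqref{eq:rate},
\[
c\,\rho(\tau)-\frac1M\ \le\ \inf_{\wh\theta}\sup_{\mathcal P(\tau)}\E\|\wh\theta-\theta\|_1\ \le\ C\rho(\tau).
\]
The upper bound is attained by $\wh\theta_0$ if $\tau\le\varepsilon^2$ and by $\wh\theta_1$ if $\tau>\varepsilon^2$. In the latter case, both bounds also hold for the loss $\|\wh\theta-\theta\|_2$.
\end{theorem}

Neither estimator uses $\tau$, although the choice between them does.

\begin{remark}[Identifiability]
The lower bound $\min\{\tau,\sqrt\tau/D\}$ is proved without subtracting $1/M$. So if $k$ and $M\ge C_0k^2$ are fixed and $n\to\infty$, the limiting minimax error has order $\min\{\tau,\sqrt\tau/k\}$.
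\end{remark}

Call an estimator \emph{label-blind in scale} if its sorted list of scores depends on the data only through each user's unlabeled list of ratings. The incomplete-data estimator of \cite{Raban} is of this kind once ties between its primitive ratings are broken. It remains so if the empirical barycenter is replaced by the estimators of \cite{Peng} or \cite{BHP}.

\begin{proposition}[The existing rules]\label{prop:old}
Assume (S), and let $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] Let $\bar\phi(x)$ be the average observed rating of $x$, or $0$ if there is none. Then $\sup_{\mathcal P(\tau)}\E\|\bar\phi-\theta\|_1\asymp m^{-1/2}+\tau$.
\item[(b)] If $\wh\theta$ is label-blind in scale, then $\sup_{\mathcal P(0)}\E\|\wh\theta-\theta\|_1\gtrsim1/D$.
\end{enumerate}
\end{proposition}

\begin{example}
Let $\tau=0$, $k\asymp n^{1/4}$ and $M\asymp n^{3/4}$. The optimal error is $n^{-1/2}$, the same as with complete data, whereas the average has worst-case error of order $n^{-1/4}$. For a second case, let $\tau=1/D$, $m\ge D^2$ and $n\ge D^3$. The optimal rate is $D^{-3/2}$, whereas both rules in Proposition~\ref{prop:old} have worst-case error at least of order $D^{-1}$.
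\end{example}

\begin{remark}[Scope]
We do not treat users who choose what to rate. Also, since ties are broken at random, the ties created by a coarse rating scale count toward $\tau$.
\end{remark}

\section{The rate in terms of Kendall's W}\label{sec:W}

By \eqref{eq:W}, Lemma~\ref{lem:basic}(b) and Jensen's inequality,
\begin{equation}\label{eq:compare}
\tfrac18(1-W)\le\E[d(\sigma_1,\sigma_2)]\le\big(4(1-W)\big)^{1/3}.
\end{equation}
The exponent $1/3$ governs the worst case. A user may be unsure of the order exactly where their scale jumps, and shuffling a window of width $w$ there lowers $W$ by only $O(w^3)$.

\begin{theorem}\label{thm:W}
Assume (S), and let $\max\{1/m,(\log n/k)^3\}\le\delta\le1$. Let $\mathcal W(\delta)$ be the set of populations satisfying (B1), (B2) and $W\ge1-\delta$, and put
\[
\rho_W:=\frac1{\sqrt n}+\sqrt{\frac\delta m}+\frac{\delta^{1/6}}{\sqrt{k\log n}} .
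\]
Then, for $p\in\{1,2\}$,
\[
c\,\rho_W-\frac1M\le\inf_{\wh\theta}\sup_{\mathcal W(\delta)}\E\|\wh\theta-\theta\|_p\le C\rho_W .
\]
The upper bound is attained by $\wh\theta_1$, which does not depend on $\delta$.
\end{theorem}

\appendix

\section{Proofs of Lemma \ref{lem:basic} and Lemma \ref{lem:resample}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The quantity $|q(\sigma(x))-q(\pi(x))|$ is the sum of the increments $q(u+1/M)-q(u)$ over those $u$ for which $x\in\{\sigma\le u\}\sd\{\pi\le u\}$. Average over $x$.

(b) The upper bound follows from $\|\sigma-\pi\|_2^2\le\|\sigma-\pi\|_1$ and (a). At a maximizing $u$, there are $N=Md(\sigma,\pi)/2$ items with $\pi\le u<\sigma$. Their values of $\sigma-u$ are distinct, so $\|\sigma-\pi\|_2^2\ge M^{-3}\sum_{j\le N}j^2\ge d(\sigma,\pi)^3/24$.

(c) Write $f=F\circ\wh r$ with $F$ nondecreasing, and let $H$ be any nondecreasing function on $G$. Increasing rearrangement is a contraction in $L^p$, so $\|F-H\|_p\le\|f-H\circ\pi\|_p$. Hence
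\[
\|H\circ\wh r-H\circ\pi\|_p\le\|H-F\|_p+\|f-H\circ\pi\|_p\le2\|f-H\circ\pi\|_p .
\]
For the first claim, take $H(u)=u$. For the second, take $\pi=r$ and $H=g\circ r^{-1}$, and note that (B2) gives $\alpha|Q(u)-Q(v)|\le|H(u)-H(v)|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Put $S$ in random order. Suppose that $j$ distinct items have been used so far. With probability $j/M$, output a uniform used item. Otherwise, output the next unused element of $S$. Given the past, the output is uniform on $[M]$. For the conditional statement, declare $x$ used at the start.
\end{proof}

In Appendices~\ref{app:low} and~\ref{app:high}, we may assume that $n$, and hence $m$, exceeds any given constant, since the losses are at most $1$. If a batch has mean number $m'$ of ratings per item, then the number $N_x$ of its users who rate $x$ is binomial with mean $m'$. Therefore
\begin{equation}\label{eq:count}
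\P(N_x=0)\le e^{-m'},\qquad \E\big[N_x^{-1};\,N_x\ge1\big]\le2\,\E\big[(N_x+1)^{-1}\big]\le2/m'.
\end{equation}

\section{Proofs of Proposition \ref{prop:pilot} and Theorem \ref{thm:low}}\label{app:low}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
By (B3), there is a fixed ranking $\pi_0$ with $\E[d(\sigma,\pi_0)]\le\tau$. Consider round $j$, condition on its input $\pi'$, and let $\Delta:=\|\pi'-\pi_0\|_1$. Given $\sigma_i$, the variable $Z_i(x)$ has mean $\sigma_i(x)$ and variance at most
\[
\frac{|\{\sigma_i\le\sigma_i(x)\}\sd\{\pi'\le\pi'(x)\}|}{k-1}\le\frac{\lambda_{\sigma_i(x)}(\sigma_i,\pi')+|\sigma_i(x)-\pi'(x)|}{k-1}.
\]
By Lemma~\ref{lem:basic}(a), the average of this bound over $x$ is $2\|\sigma_i-\pi'\|_1/(k-1)$, whose expectation is at most $4(\Delta+\tau)/k$. Split $Z_i-\pi_0=(\sigma_i-\pi_0)+(Z_i-\sigma_i)$ and use \eqref{eq:count} to get
\[
\E\|\wh b-\pi_0\|_1\le e^{-m_j}\Delta+\tau+\sqrt{\frac{8(\Delta+\tau)}{km_j}} .
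\]
By Lemma~\ref{lem:basic}(c), the output $\pi''$ of the round has at most twice this error. Since $m_j\ge3$ and $\sqrt{32ab}\le a/8+64b$,
\[
\E\|\pi''-\pi_0\|_1\le\frac\Delta4+3\tau+\frac{64}{km_j}.
\]
Iterating gives
\[
\E\|\pi-\pi_0\|_1\le4^{-T}+4\tau+\sum_{j\ge0}4^{-j}\,\frac{1280\cdot2^j}{km}\lesssim\eta,
\]
where $4^{-T}\lesssim1/n$ because $m\ge n^\gamma$.

For fixed $u,v$, monotonicity gives $\E|q(u)-q(v)|=|Q(u)-Q(v)|\le L|u-v|$. As $q$ is independent of $\pi$, it follows that $\E\|q\circ\pi-q\circ\pi_0\|_1\lesssim\eta$. Finally, both $\E\|\sigma-\pi_0\|_1$ and $\E\|q\circ\sigma-q\circ\pi_0\|_1$ are at most $\tau$, by Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The ranking $\pi$ sorts $Q\circ\pi$. By Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:pilot},
\[
\E\|Q\circ\pi-\theta\|_1\le\tfrac2\alpha\E\|Q\circ\pi-g\|_1\le\tfrac{2L}\alpha\E\|\pi-\sigma\|_1\lesssim\eta .
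\]
So it suffices to show that $\E\|\wh Q_0-Q\|_1\lesssim h+\eta$. Averaging over cells and clipping do not increase this error, so we analyze the Haar series itself.

Condition on $\pi$, and put $\zeta:=\E\|f-q\|_1=\E\|q\circ\sigma-q\circ\pi\|_1$. The mean of the series is $\Pi\E f$, where $\Pi$ averages over dyadic intervals of length $h$. Since $Q$ is monotone,
\[
\|\Pi\E f-Q\|_1\le\zeta+\|\Pi Q-Q\|_1\le\zeta+h .
\]

We turn to the variance. The function $q$ has total variation at most $2$ on the circle. With $B:=1+\zeta/h$, it follows that for all $s\ge h$,
\[
\omega(t):=\E\int|f(u+t)-f(u)|\,du\le2|t|+2\zeta\le2B(s+|t|).
\]
Fix a length $s>h$, and let $\ell:=\log(2R_s/s)$. The normalizing constant of $\kappa_I$ has order $\ell$. Hence, for $u\in I$,
\[
\kappa_I(v)\lesssim\frac{\1\{|u-v|\le R_s\}}{\ell\,(s+|u-v|)}.
\]
Let $H_I(u,v):=\psi_I(u)\kappa_I(v)(f(u)-f(v))$, and sum over all $I$ of length $s$. Using $\psi_I^2=\1_I/s$ and $|f(u)-f(v)|\le1$, we get
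\begin{align*}
\sum_I\E\iint H_I^2&\lesssim\frac1s\int_{|t|\le R_s}\frac{\omega(t)\,dt}{\ell^2(s+|t|)^2}\lesssim\frac B{s\ell},\\
\sum_I\E\int\Big(\int H_I\,dv\Big)^2du&\lesssim\frac1s\int_{|t|\le R_s}\frac{\omega(t)\,dt}{\ell\,(s+|t|)}\lesssim\frac{BR_s}{s\ell},\\
\sum_I\E\int\Big(\int H_I\,du\Big)^2dv&=\sum_I\E\langle f,\psi_I\rangle^2\int\kappa_I^2\lesssim\frac{\omega(s/2)}s\lesssim B.
\end{align*}
The second line uses Jensen's inequality for the density $\kappa_I$. The third uses $\int\kappa_I^2\lesssim1/s$ and the Cauchy--Schwarz bound $\langle f,\psi_I\rangle^2\le\int_I|f(u+s/2)-f(u)|\,du$.

By Hoeffding's variance formula for U-statistics, the expected conditional variances of \eqref{eq:haar} given $f$ sum to at most $C/k^2$ times the first line plus $C/k$ times the other two. This is $O(B/k)$ for $s\ge1/k$, and there are at most $1+\log_2k$ such lengths. For $s<1/k$, it is $O\big(B/(k^2s\log\frac2{ks})\big)$, and the sum of these bounds over dyadic $s>h$ is at most a constant times the value at $s=h$. The variation between users contributes $\sum_I\Var\langle f,\psi_I\rangle\le\E\|f\|_2^2\le1$ over all lengths together, and the constant coefficient contributes at most $1$. So the integrated variance of the series is at most a constant times
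\[
\frac Bn\left(1+\frac{\1\{kh<1\}}{k^2h\log(2/(kh))}\right).
\]
This is $O(Bh^2)$. Indeed, $1/n\le h^2$. If $kh\le n^{-1/10}$, then the logarithm is at least $(\log n)/10$, and we use $h^3\ge1/(nk^2\log n)$. If $n^{-1/10}<kh<1$, then $1/(nk^2h)\le hn^{-4/5}\le h^2$.

The conditional $L^1$ error is therefore $O(\zeta+h+\sqrt{h^2+\zeta h})=O(\zeta+h)$. Proposition~\ref{prop:pilot} gives $\E\zeta\lesssim\eta$.
\end{proof}

\section{Proofs of Lemma \ref{lem:soft} and Theorem \ref{thm:high}}\label{app:high}

Let $b_{N,j}(a):=\binom Nj a^j(1-a)^{N-j}$. For $y\ge0$, let $\mathcal E_y:=\{z\in\mathbb C:|z|+|1-z|\le\cosh y\}$. We use two classical theorems of Bernstein about a polynomial $P$ (see \cite{DL,Tref}).
\begin{itemize}
\item[(E1)] If $P$ has degree at most $l$ and $|P|\le1$ on $[0,1]$, then $|P|\le e^{ly}$ on $\mathcal E_y$.
\item[(E2)] The $l$-th Chebyshev coefficient of $P$ on $[0,1]$ has absolute value at most $2e^{-ly}\sup_{\mathcal E_y}|P|$.
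\end{itemize}

\begin{lemma}\label{lem:bern}
Suppose that $P=\sum_j\beta_jb_{N,j}$ has degree at most $l\le N/2$ and that $|P|\le1$ on $[0,1]$. Then $|\beta_j|\lesssim e^{2l^2/N}$ for all $j$.
\end{lemma}

\begin{proof}
We have $\beta_0=P(0)$ and $\beta_N=P(1)$. For $0<j<N$, let $a:=j/N$ and $z:=1-a+ae^{it}$. Then
\[
z^NP(ae^{it}/z)=\sum_{j'}\beta_{j'}b_{N,j'}(a)e^{ij't}.
\]
If $\cosh y=1/|z|$, then $ae^{it}/z\in\mathcal E_y$. By (E1), the left side has modulus at most
\[
|z|^{N/2}\,e^{ly}(\cosh y)^{-N/2}\le|z|^{N/2}e^{2l^2/N}.
\]
Here we applied, with $x=2l/N\le1$, the bound
\[
\sup_y\,(xy-\log\cosh y)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]\le x^2.
\]
Since $|z|^2=1-4a(1-a)\sin^2(t/2)$, extracting the $j$-th Fourier coefficient gives
\[
|\beta_j|\,b_{N,j}(a)\lesssim e^{2l^2/N}\big(Na(1-a)\big)^{-1/2}.
\]
Stirling's formula gives $b_{N,j}(a)\gtrsim(Na(1-a))^{-1/2}$.
\end{proof}

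\begin{proof}[Proof of Lemma~\ref{lem:soft}]
If $k$ is bounded by a constant, then $h\gtrsim1$ and $Y_v=0$ works. So assume that $k$ is large. Put
\[
a:=|A\setminus\{\pi\le v\}|,\quad b:=|\{\pi\le v\}\setminus A|,\quad\Delta:=|\sqrt a-\sqrt b|,\quad\chi:=\1\{a>b\}=\1\{p>v\}.
\]
With $z:=|p-v|$, we have $|a-b|=z$ and $a+b\le\lambda+z$. So, for $z\ge h$,
\[
D\Delta\ge\frac{Dz}{\sqrt{2(\lambda+z)}}\ge\frac12\min\Big\{\frac{Dz}{\sqrt\lambda},\,D\sqrt z\Big\}\ge\frac12\sqrt{\frac zh}.
\]
Hence $\Gamma:=(1+D\Delta)^{-7}\lesssim K_h(z)$, and it suffices to prove both bounds with $\Gamma$ in place of $K_h$.

Let $N:=\lfloor(k-1)/4\rfloor$. Four disjoint sets of $N$ draws give independent counts $N_1,N_3\sim\Bin(N,a)$ and $N_2,N_4\sim\Bin(N,b)$.

\emph{A polynomial approximation.} Let $\nu:=\lfloor c_1D\rfloor$ for a small constant $c_1$. Let $J$ be the probability density on $[-\pi/2,\pi/2]$ proportional to $(\sin\nu t/\sin t)^8$. It is an even trigonometric polynomial in $2t$ of degree less than $4\nu$, and $\int_{|t|\ge y}J\lesssim(1+\nu y)^{-7}$. Convolve $\1\{\sin^2\xi_1>\sin^2\xi_2\}$ with $J$ in each variable. The result is even in each variable, so it equals $P(\sin^2\xi_1,\sin^2\xi_2)$ for a polynomial $P$ of degree less than $4\nu$ in each argument. Also, $0\le P\le1$ on $[0,1]^2$.

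Since $|\sin|$ is $1$-Lipschitz, the indicator at a point corresponding to $(a,b)$ is unchanged by shifts smaller than $\Delta/2$. Therefore $|P(a,b)-\chi|\lesssim\Gamma$.

Write $P(a,b)=\sum_{i,j}\beta_{ij}b_{N,i}(a)b_{N,j}(b)$, so that $\E\beta_{N_3N_4}=P(a,b)$. Recall that $D\le k$ and $D^2\le k\log n$. For small $c_1=c_1(\gamma)$, we can apply Lemma~\ref{lem:bern} in each variable to get
\[
|\beta_{ij}|\lesssim e^{64\nu^2/N}\le n^{\gamma/8}\le m^{1/8}.
\]

\emph{Localization.} Let $\wh\Delta:=\sqrt{N_1/N}-\sqrt{N_2/N}$, and define
\[
Y_v(A):=\begin{cases}\1\{\wh\Delta>0\}&\text{if }|\wh\Delta|>D/k,\\ \beta_{N_3N_4}&\text{otherwise.}\end{cases}
\]
The Bernoulli Kullback--Leibler divergence satisfies $\mathrm{KL}(x\|a)\ge(\sqrt x-\sqrt a)^2$. So Chernoff's bound gives
\[
\P\big(|\wh\Delta-(\sqrt a-\sqrt b)|\ge t\big)\le4e^{-ckt^2}.
\]
The probability that the first case occurs and gives the wrong answer is thus at most $4e^{-ck(D/k+\Delta)^2}\le4e^{-4cD\Delta}\lesssim\Gamma$. Since $\wh\Delta$ is independent of $(N_3,N_4)$, this proves the bias bound.

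If $\Delta>2D/k$, the second case has probability at most $4e^{-ck\Delta^2/4}\le4e^{-cD\Delta/2}\lesssim\Gamma$. If $\Delta\le2D/k$, then $D\Delta\le2\log n$, so $1\lesssim(\log n)^7\Gamma$. In either case,
\[
\E(Y_v(A)-\chi)^2\lesssim\Gamma+m^{1/4}(\log n)^7\Gamma\lesssim\sqrt m\,\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We may assume that $w:=D^{-4/3}\le1/4$, since otherwise $D^{-4}\gtrsim1$. Every bandwidth $h$ in Lemma~\ref{lem:soft} satisfies $h\ge D^{-2}\ge1/M$. Therefore $K_h(z\pm1/M)\asymp K_h(z)$, and
\begin{equation}\label{eq:Ksum}
\frac1M\sum_{v\in G}K_h(v-u)\le\frac1M\sum_{v\in G}\sqrt{K_h(v-u)}\lesssim h\qquad\text{for all }u.
\end{equation}
Put $\mathcal R:=n^{-1}+\tau D^{-2}+D^{-4}$. Since $km\gtrsim k\log n\ge D^2$, any random $\lambda$ with $\E\lambda\lesssim\eta$ gives a bandwidth with $\E h^2\lesssim\mathcal R$.

\emph{Step 1.} Consider one user and $A=\{\phi\le t\}$, and let $p,\lambda,h$ be as in Lemma~\ref{lem:soft}. Then $A=\{\sigma\le p\}$ and $\lambda=\lambda_p(\sigma,\pi)$. For $u\in G$, we have $p\ge u$ if and only if $q(u)\le t$. Consequently,
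\[
\P(p>u-\tfrac1M)=1-Q(u),\qquad \P(p=u)\le L/M\quad(u\in G^\circ).
\]
By Lemma~\ref{lem:basic}(a), we also have $\E\lambda=\E\|q\circ\sigma-q\circ\pi\|_1\lesssim\eta$.

Condition on $\pi$, which does not change the law of $p$. The bias of $\wt Q(u)$ is at most a constant times $B_0(u)+B_1(u)$, where
\[
B_0(u):=\E[K_h(p-u);\,p\in\{0,1\}],\qquad B_1(u):=\E[K_h(p-u);\,p\in G^\circ].
\]
If $p\in\{0,1\}$, then $h=D^{-2}$. So $\frac1M\sum_{u\in G'}B_0(u)^2\lesssim D^{-12}w^{-5}\le D^{-4}$. For $B_1$, let $(p',h')$ be an independent copy of $(p,h)$. By symmetry, and because $K_{h'}\le K_h$ when $h'\le h$,
\[
\|B_1\|_2^2\le\frac2M\sum_{u\in G}\E\big[K_h(p-u)K_h(p'-u);\,p'\in G^\circ\big]\lesssim\E h^2 .
\]
For the last inequality, first integrate out $p'$ using $\P(p'=v)\le L/M$ and \eqref{eq:Ksum}, and then sum over $u$ using \eqref{eq:Ksum} again.

By Lemma~\ref{lem:soft} and \eqref{eq:Ksum}, the variance of $\wt Q(u)$, averaged over $u$, is at most a constant times
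\[
\frac{1+\sqrt m\,\E h}n\le\frac1n+\frac{\E h}{\sqrt n}\lesssim\frac1n+\E h^2 .
\]
Taking the expectation over $\pi$ gives $\E\frac1M\sum_{G'}(\wt Q-Q)^2\lesssim\mathcal R$. The same bound holds for $\wh Q$, which is a projection onto a closed convex set containing $Q$.

Shifting the points of $G\setminus G'$ inwards by $\lceil Mw\rceil/M\le2w$ maps them into $G'$, at most two to one. Since $\wh Q-Q$ is $2L$-Lipschitz, the squared error on $G\setminus G'$ is at most a constant times the squared error on $G'$, plus $O(w^3)=O(D^{-4})$. Hence
\begin{equation}\label{eq:Qhat}
\E\|\wh Q-Q\|_2^2\lesssim\mathcal R .
\end{equation}

\emph{Step 2.} Condition on $\pi$ and $\wh Q$, and let $\wt g(x):=\E[\wh Q(\sigma(x))]$. Since $\sigma$ is a bijection, Jensen's inequality gives $\|\wt g-g\|_2\le\|\wh Q-Q\|_2$.

Let $h_x$ be the bandwidth of the set $\{\sigma\le\sigma(x)\}$, which has size $\sigma(x)$. If each $Y_v$ in \eqref{eq:order} were replaced by $\1\{\sigma(x)>v\}$, the sum would equal $\wh Q(\sigma(x))$. So write \eqref{eq:order} as $\wh Q(\sigma(x))+\xi_x$. The increments of $\wh Q$ lie in $[0,L/M]$. Lemma~\ref{lem:soft}, Minkowski's inequality and \eqref{eq:Ksum} then give
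\[
|\E[\xi_x\mid\sigma]|\lesssim h_x,\qquad\E[\xi_x^2\mid\sigma]\lesssim\sqrt m\,h_x^2 .
\]
Also, $\Var\wh Q(\sigma(x))\le L^2\Var\sigma(x)$. Given who rates $x$, the terms averaged in $\wh g(x)$ are iid. By \eqref{eq:count},
\[
\E(\wh g(x)-\wt g(x))^2\lesssim e^{-m/4}+\E h_x^2+\frac{\Var\sigma(x)+\sqrt m\,\E h_x^2}{m}.
\]
Now average over $x$ and remove the conditioning. The average of $\lambda_{\sigma(x)}(\sigma,\pi)$ is $\|\sigma-\pi\|_1$, whose mean is $O(\eta)$. So the average of $\E h_x^2$ is $O(\mathcal R)$. The average of $\Var\sigma(x)$ is $v_M(1-W)$. Together with \eqref{eq:Qhat}, this gives $\E\|\wh g-g\|_2^2\lesssim\mathcal R+(1-W)/m$. Finally, Lemma~\ref{lem:basic}(c) gives
\[
\|\wh\theta_1-\theta\|_2\le\|\wh Q-Q\|_2+\tfrac2\alpha\|\wh g-g\|_2.\qedhere
\]
\end{proof}

\section{Constructions for the lower bounds}

We use the following form of Assouad's lemma (see Chapter 2 of \cite{Tsy}). Let populations be indexed by sign vectors $\omega$, and let $I_1,I_2,\dots$ be disjoint sets of items. Suppose that flipping $\omega_j$ always changes $\theta\1_{I_j}$ by at least $\Delta_j$ in $L^1$, and changes the law of the data by at most $1/2$ in total variation. Then every estimator has $L^1$ risk at least $\frac14\sum_j\Delta_j$ for some $\omega$. With one coordinate, this is Le Cam's two-point bound.

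We also use the following result.

\begin{lemma}[{\cite[Lemma 2.4]{GST}}]\label{lem:osi}
For every $M$ and $\epsilon>0$, there is a random sequence $0<z_1<\dots<z_M\le1$ such that the laws of $(z_j)_{j\in I}$ and $(z_j)_{j\in I'}$ are within $\epsilon$ in total variation whenever $\#I=\#I'$.
\end{lemma}

Two constructions use a family of \emph{paired rankings}. Fix a ranking $r_0$ and $w\in G$ with $w\le1/4$. Take $\lfloor1/(4w)\rfloor$ disjoint blocks of $2Mw$ consecutive positions. In each block, pair the item at each position $u$ of the lower half with the item at $u+w$. This gives between $M/8$ and $M/4$ pairs. Let $r_\omega$ be obtained from $r_0$ by exchanging the $j$-th pair whenever $\omega_j=-1$.

\subsection{Universal preferences}

\begin{proposition}\label{prop:zero}
The minimax $L^1$ risk over $\mathcal P(0)$ is $\gtrsim n^{-1/2}$. It is also at least a constant times each of $(nk^2\log n)^{-1/3}$ and $1/(km)$, provided that the quantity in question is at least $C/M$.
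\end{proposition}

\begin{proof}
In each population below, all users have the same strict order. So $g=\theta$, and (B2) and (B3) hold. For the first bound, take $\phi=(X+r_0)/2$ with $X\sim\mathrm{Bernoulli}(1/2\pm c/\sqrt n)$, and apply the two-point bound.

For the other two, let
\[
q(u):=\tfrac12\1\{u>V\}+\frac{z_{Mu}}{4M}.
\]
Here $V\in[0,1]$ has a density at most $3/2$, and $z$ is an independent sequence from Lemma~\ref{lem:osi} with $\epsilon=1/(16n)$. Then (B1) holds. A user's \emph{reduced data} consist of $S$, the order on $S$, and the indicators $\1\{\sigma(x)>V\}$ for $x\in S$. Replacing the observed subsequence of $z$ by $z_1,\dots,z_k$ for every user changes the law of the data by at most $1/16$. So it suffices to show that a flip changes the law of the reduced data by at most $1/4$.

\emph{The term $h_0:=(nk^2\log n)^{-1/3}$.} By the first bound, we may assume that $h_0\ge n^{-1/2}$. Let $h:=ch_0$ with $c$ small; then $h\ge4/M$ if $C$ is large. Take $\sigma=r_0$, and choose $\lfloor1/(2h)\rfloor$ disjoint intervals of length $h$ in $[1/4,3/4]$. Let $\Psi_j$ be the tent function supported on the $j$-th interval, with slopes $\pm1/2$. Give $V$ the CDF $u+\sum_j\omega_j\Psi_j(u)$. Flipping $\omega_j$ changes $Q$ by $\pm\Psi_j$, which has $L^1$ norm $\gtrsim h^2$.

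Given $S$, the reduced data reveal only which gap between the sampled positions contains $V$. A gap $[u,v)$ contributes at most $8(\Psi_j(v)-\Psi_j(u))^2/(v-u)$ to the $\chi^2$ divergence of a flip. Two given positions are both sampled with probability at most $(k/M)^2$. Treating the two outer gaps separately, we find that the divergence for one user is at most a constant times
\[
\frac{k^2}{M^2}\sum_{u<v}\frac{(\Psi_j(v)-\Psi_j(u))^2}{v-u}+\frac kM\sum_u\Psi_j(u)^2\lesssim k^2h^3\log\frac2h .
\]
Here we used that $|\Psi_j(v)-\Psi_j(u)|\le\min\{h,v-u\}$, and that this difference vanishes unless $u$ or $v$ is in the $j$-th interval. For $n$ users, the Kullback--Leibler divergence is thus $O(c^3\log(2/c))$. For small $c$, Pinsker's inequality and Assouad's lemma give risk $\gtrsim h$.

\emph{The term $1/(km)$.} Let $w$ be the largest element of $G$ with $w\le1/(16km)$. Take $\sigma=r_\omega$ and $V$ uniform. Exchanging the pair at $u$ and $u+w$ changes two scores by at least $w/2$ each. It changes a user's reduced data only if $S$ contains an item of the pair and, in addition, $[u,u+w]$ contains $V$ or the position of another item of $S$. This has probability at most $(2k/M)(kw+w)$. For $n$ users, the total is at most $4kmw\le1/4$. Assouad's lemma gives risk $\gtrsim w$.
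\end{proof}

\subsection{A few contrarians}

\begin{proposition}\label{prop:contra}
If $\Delta:=\min\{\tau,\sqrt{\tau/m}\}\ge C/M$, then the minimax $L^1$ risk over $\mathcal P(\tau)$ is $\gtrsim\Delta$.
\end{proposition}

\begin{proof}
Let $\beta:=\tau/8$. Use the paired rankings, with $w$ the largest element of $G$ below $c\Delta$, where $c\le1/32$ is small. Every user has $\phi=\sigma$, so $Q(u)=u$.

With probability $1-\beta$, a user starts from $r_0$ and exchanges each pair independently with probability $1/2$. With probability $\beta$, the user is a contrarian. A contrarian puts the $j$-th pair in the $j$-th lowest and $j$-th highest positions, whose distance $\ell_j$ is at least $1/2$. Independently for each pair, the item that $r_\omega$ prefers takes the higher position with probability $(1+t_j)/2$, where
\[
t_j:=\frac{(1-\beta)w}{\beta\ell_j}\le\frac12 .
\]
The unpaired items fill the remaining positions uniformly at random.

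With this choice of $t_j$, we have $g=\E\sigma=(1-\beta)r_\omega+\beta(1+1/M)/2$. So $\theta=r_\omega$, and (B1) and (B2) hold. Also, $\E[d(\sigma,r_0)]\le2w+\beta\le\tau/2$, which gives (B3).

Flipping $\omega_j$ affects only the $j$-th coin of the contrarians, and this coin matters only if $S$ meets the $j$-th pair. The Kullback--Leibler divergence is therefore at most a constant times
\[
n\beta\,\frac kM\,t_j^2\lesssim\frac{mw^2}\tau\le c^2 .
\]
For small $c$, Assouad's lemma gives risk $\gtrsim w\gtrsim\Delta$.
\end{proof}

\subsection{Thresholds hidden by disagreement}

All implicit constants in this subsection are absolute.

\begin{lemma}\label{lem:dual}
Let $\nu\ge2$ be an integer, and let $t\in[\nu^{-2},1]$. There is a finitely supported signed measure $\varsigma$ on $[0,1]$, with $|\varsigma|$ a probability measure, such that:
\begin{enumerate}
\item[(a)] $\int P\,d\varsigma=0$ for every polynomial $P$ of degree at most $\nu$;
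\item[(b)] $\int a\,d|\varsigma|(a)\lesssim t$;
\item[(c)] $F(y):=\varsigma((-\infty,y])$ is constant, with $|F|\gtrsim1$, on an interval $I\subseteq[0,1/2]$ of length $\gtrsim\sqrt t/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j:=j\pi/(6\nu)$, $j_0:=\lceil\nu\sqrt t\rceil$ and $J(x):=(\sin\nu x/(\nu\sin x))^4$. Let $\varsigma$ be the normalization of
\[
\sum_{j=j_0-3\nu+1}^{j_0+3\nu}(-1)^jJ(\xi_j-\xi_{j_0})\,\delta_{\sin^2\xi_j}.
\]
Indices that give the same atom have the same parity, so there is no cancellation. The function $J(x-\xi_{j_0})P(\sin^2x)$ is a combination of the functions $e^{2ilx}$ with $|l|<3\nu$. For each of these, $\sum_j(-1)^je^{2il\xi_j}=0$. This proves (a).

We have $J(0)=1$ and $J(\xi_j-\xi_{j_0})\le(3/|j-j_0|)^4$, so the normalizing constant has order $1$. Since $\sin^2\xi_j\lesssim(j_0^2+(j-j_0)^2)/\nu^2$ and $1\le j_0\le2\nu\sqrt t$, part (b) follows.

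The function $F$ has a jump of size $\gtrsim1$ at $\sin^2\xi_{j_0}$. So $|F|\gtrsim1$ on one of the two adjacent gaps between atoms. Both gaps have length $\gtrsim j_0/\nu^2$, and both lie in $[0,1/2]$ because $\xi_{j_0+1}\le\pi/4$. This proves (c).
\end{proof}

\begin{proposition}\label{prop:hidden}
Assume (S) and $k\le n$. Let $w\in(0,1/2]$ satisfy $w=1/2$ or $kw\ge\frac12\log n$. Put
\[
k':=\min\{k,\lceil16kw\rceil\},\qquad\nu:=\big\lceil4\min\{k',\sqrt{k'\log n}\}\big\rceil .
\]
For any $t\in[\nu^{-2},1]$ and $\beta\in(0,1/4]$, there are two populations satisfying (B1) and (B2), with a common consensus ranking $r$, such that
\[
\E[d(\sigma,r)]\lesssim\beta wt,\qquad\E\|\sigma-r\|_2^2\le\beta w^3,\qquad\|Q_+-Q_-\|_1\gtrsim\frac{\beta w\sqrt t}{\nu},
\]
and the two laws of the data are within $1/2$ in total variation.
\end{proposition}

\begin{proof}
Fix a ranking $r$, a small number $0<\iota\le1/(2M)$, and a function $s:[0,1/2]\to\{\pm1\}$ to be chosen below. Take $\varsigma$ from Lemma~\ref{lem:dual}. With probability $1-\beta$, a user has $\phi=\iota r$. Otherwise the user is \emph{special} and is generated as follows.
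\begin{enumerate}
\item Draw $(U,a)\in[0,1/2]\times[0,1]$ from the law $2\,du\,(|\varsigma|\pm s(u)\varsigma)(da)$, where the sign distinguishes the two populations. Since $\varsigma$ has mass zero, $U$ is uniform in both.
\item Call the $\lfloor Mw\rfloor$ items ranked by $r$ immediately above $\{r\le U\}$ the \emph{window}. Put each of them into a set $B$ independently with probability $a$.
\item Let $A:=\{r\le U\}\cup B$ and $p:=|A|$, and set $\phi:=\frac12\1_{A^c}+\iota r$.
\end{enumerate}

\emph{The assumptions.} We have $Q(u)=\frac\beta2\P(p<u)+Q_\iota(u)$, where $Q_\iota$ is strictly increasing with values in $[0,\iota]$. The law of $(U,a)$ is at most twice the product law $2\,du\,|\varsigma|(da)$. Under the product law, $Mp=\lfloor MU\rfloor+\#B$ is a sum of independent terms, and the first has atoms of size at most $2/M$. So $\P(p=u)\le4/M$, and (B1) follows.

For (B2), let $r(y)=r(x)+1/M$. A special user has $\sigma(y)<\sigma(x)$ only if both items are in the window, with $y\in B$ and $x\notin B$. Exchanging these two memberships gives an equally likely outcome in which $\sigma(x)$ and $\sigma(y)$ are exchanged. So special users contribute a nonnegative amount to $g(y)-g(x)$. The other users contribute $(1-\beta)(Q(r(y))-Q(r(x)))>0$. Thus $r$ sorts $g$, and (B2) holds.

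A special user's ranking differs from $r$ only inside the window, so $\|\sigma-r\|_2^2\le w^3$. The rankings $\sigma$ and $r$ order the complement of $B$ in the same way. So the sets $\{\sigma\le u\}$ and $\{r\le u\}$, which have equal size, become nested when $B$ is removed. Hence $d(\sigma,r)\le2|B|$. Lemma~\ref{lem:dual}(b) gives $\E|B|\lesssim wt$.

\emph{Separation.} At a point $y$, the two CDFs of $U+wa$ differ by
\[
4\int_0^{1/2}s(u)\,F\Big(\frac{y-u}w\Big)\,du .
\]
Let $I$ be as in Lemma~\ref{lem:dual}(c), and let $h\gtrsim w\sqrt t/\nu$ be the length of $wI$. Let $s$ take independent fair signs on consecutive cells of length $h/3$. For $y\in[1/4,1/2]$, the interval $y-wI$ lies in $[0,1/2]$ and contains a whole cell. The expected absolute value of a sum with independent fair signs is at least that of its largest term, which here is $\gtrsim h$. Integrating over $y$, we find a choice of $s$ for which the two laws of $U+wa$ are at $W_1$ distance $\gtrsim w\sqrt t/\nu$.

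In both populations,
\[
\E|p-U-wa|\lesssim\sqrt{\frac{wt}M}+\frac1M\le\frac{w\sqrt t}\nu\left(\sqrt{\frac{\nu^2}{wM}}+\frac{\nu^2}{wM}\right).
\]
We claim that $\nu^2/w\lesssim D^2$. This is clear if $w=1/2$. Otherwise, $k\ge\log n$ and $k'\le18kw$, so $\nu^2\lesssim wk\log n=wD^2$. Thus $\nu^2/(wM)\lesssim1/C_0$. If $C_0$ is a large enough absolute constant, the two laws of $p$ are also at $W_1$ distance $\gtrsim w\sqrt t/\nu$. Up to an error of at most $\iota$, the norm $\|Q_+-Q_-\|_1$ is $\beta/2$ times this distance. Take $\iota$ small.

\emph{Total variation.} For one user, reveal whether they are special, along with $U$ and $S$. These have the same law in both populations. The data are then determined by the membership in $B$ of the $N$ sampled items in the window. If $k'=k$, then $N\le k'$. If $k'<k$, then $k'\ge16kw\ge8\log n$, and
\[
\P(N>k')\le\binom k{k'}w^{k'}\le(e/16)^{k'}\le n^{-8}.
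\]
When $N\le k'$, the conditional total variation distance is at most
\[
\sum_j\Big|\int b_{k',j}\,d\varsigma\Big|=\int P\,d\varsigma,
\]
where $P=\sum_j\pm b_{k',j}$ for suitable signs. This vanishes if $\nu\ge k'$. Otherwise, $\nu\ge4\sqrt{k'\log n}$. On $\mathcal E_y$, we have $|P|\le(\cosh y)^{k'}\le e^{k'y^2/2}$. By (E2) with $y=l/k'$, the $l$-th Chebyshev coefficient of $P$ is at most $2e^{-l^2/(2k')}$ in absolute value. Lemma~\ref{lem:dual}(a) now gives
\[
\int P\,d\varsigma\le2k'e^{-\nu^2/(2k')}\le2n^{-7}.
\]
For $n$ users, the total variation distance is at most $3n^{-6}\le1/2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main}, Proposition \ref{prop:old} and Theorem \ref{thm:W}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau\le\varepsilon^2$, the minimum in \eqref{eq:rate} is $\tau$, and Theorem~\ref{thm:low} gives the upper bound. If $\tau>\varepsilon^2$, then $D^{-4}\le\tau D^{-2}$, and $1-W\le8\tau$ by \eqref{eq:compare}. So Theorem~\ref{thm:high} gives $\E\|\wh\theta_1-\theta\|_2\lesssim n^{-1/2}+\varepsilon\sqrt\tau$.

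For the lower bound, note that
\[
\min\{\tau,\varepsilon\sqrt\tau\}\le\min\{\tau,\sqrt{\tau/m}\}+\min\{\tau,\sqrt\tau/D\}.
\]
So $\rho(\tau)$ is at most a sum of five terms. It suffices to show that the risk is at least a constant times each term that exceeds $C/M$. Propositions~\ref{prop:zero} and~\ref{prop:contra} do this for the first four.

For the fifth, we may assume that $\tau>0$. If $k>n$, then $1/D\le n^{-1/2}$, and Proposition~\ref{prop:zero} applies. If $k\le n$, apply Proposition~\ref{prop:hidden} with $w=1/2$, so that $\nu\asymp D$. Take $t=\max\{\tau,\nu^{-2}\}$ and $\beta=c\tau/t$. For small $c$, both populations are in $\mathcal P(\tau)$. Their consensus scores differ in $L^1$ by at least a constant times
\[
\frac{\tau}{\nu\sqrt t}=\min\Big\{\tau,\frac{\sqrt\tau}\nu\Big\}.
\]
The two-point bound finishes the proof. The lower bound for the $L^2$ loss follows from $\|\cdot\|_1\le\|\cdot\|_2$.
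\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
(a) By \eqref{eq:count}, $\E\|\bar\phi-\E\phi\|_1\lesssim m^{-1/2}$. Choose $\pi_0$ with $\E[d(\sigma,\pi_0)]\le\tau$. By Lemma~\ref{lem:basic}(a), both $\E\phi$ and $g$ are within $\tau$ of $Q\circ\pi_0$ in $L^1$. Lemma~\ref{lem:basic}(c) then gives $\|\E\phi-\theta\|_1\le\tau+2\tau/\alpha$. This proves the upper bound.

For the lower bound, first let $\phi=(X+r)/2$, where $X$ is a fair coin. On the event $1\le N_x\le4m$, which has probability $\gtrsim1$, the error at $x$ is half the centered mean of $N_x$ fair coins. So the risk is $\gtrsim m^{-1/2}$. Next, let $\phi=r$ with probability $1-\tau/4$, and let $\phi=1+1/M-r$ otherwise. This population is in $\mathcal P(\tau)$, and it has $\theta=r$ and $\|\E\phi-\theta\|_1\gtrsim\tau$. Conditioning on $N_x\ge1$ and applying Jensen's inequality shows that the risk is $\gtrsim\tau$.

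(b) If $k>n$, use Proposition~\ref{prop:zero}. Otherwise, take the populations of Proposition~\ref{prop:hidden} with $w=1/2$, $t=1$ and $\beta=1/4$, and replace each user $q\circ\sigma$ by $q\circ r$. The new populations are in $\mathcal P(0)$ and still have $\|Q_+-Q_-\|_1\gtrsim1/D$. The law of the unlabeled ratings is unchanged, because $\sigma(S)$ is a uniform $k$-subset of $G$ independent of $q$. By the two-point bound, the sorted output has expected $L^1$ distance $\gtrsim1/D$ from $Q$ in one of the two populations. Sorting is a contraction, so the same bound holds for $\E\|\wh\theta-\theta\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:W}]
The condition on $\delta$ gives $k\ge\log n$, so $D^2=k\log n$. It also gives $\delta^{1/3}\ge1/k\ge D^{-2}$. By \eqref{eq:compare}, (B3) holds with $\tau=\min\{1,(4\delta)^{1/3}\}$. Theorem~\ref{thm:high} now gives the upper bound.

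For the lower bound, \eqref{eq:compare} shows that $\mathcal P(\delta/8)\subseteq\mathcal W(\delta)$. Since $\delta\ge1/m$, Propositions~\ref{prop:zero} and~\ref{prop:contra} give the first two terms of $\rho_W$, the second one provided that it exceeds $C/M$. If $k>n$, the third term is at most $n^{-1/2}$. If $k\le n$, apply Proposition~\ref{prop:hidden} with $w=\delta^{1/3}/2$, $t=1$ and $\beta=1/4$. This is allowed because $kw\ge\frac12\log n$. By \eqref{eq:W}, both populations satisfy
\[
1-W\le\frac{\E\|\sigma-r\|_2^2}{v_M}\le16\beta w^3\le\delta .
\]
Since $\nu\lesssim\sqrt{kw\log n}$, their consensus scores differ in $L^1$ by at least a constant times $w/\nu\gtrsim\delta^{1/6}/\sqrt{k\log n}$. The two-point bound completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BS} M. Bentert and P. Skowron. Comparing election methods where each voter ranks only few candidates. arXiv:1901.10848, 2019.

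\bibitem{BGKL} J. Bigot, R. Gouet, T. Klein and A. L\'opez. Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. \emph{Electron. J. Stat.} 12, 2018. arXiv:1606.03933.

\bibitem{Birge} L. Birg\'e. Interval censoring: a nonasymptotic point of view. \emph{Math. Methods Statist.} 8, 1999.

\bibitem{BMTW} A. Bogdanov, N. Mande, J. Thaler and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. \emph{APPROX/RANDOM}, 2019.

\bibitem{BHP} N. Bourarach, G. Heck and V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.

\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{FKS} R. Fagin, R. Kumar and D. Sivakumar. Comparing top $k$ lists. \emph{SIAM J. Discrete Math.} 17, 2003.

\bibitem{GST} N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. \emph{FOCS}, 2023. arXiv:2204.01418.

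\bibitem{GW} P. Groeneboom and J. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.

\bibitem{HHT} D. Halpern, S. Hossain and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

\bibitem{JHW} J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{KBS} M. Kendall and B. Babington Smith. The problem of $m$ rankings. \emph{Ann. Math. Statist.} 10, 1939.

\bibitem{LRSS} J. Li, Y. Rabani, L. Schulman and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. arXiv:1504.02526, 2015.

\bibitem{MWR} C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. \emph{Algorithmic Learning Theory}, 2018.

\bibitem{Peng} J. Peng, F. Stijven, L. Wang and P. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.

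\bibitem{Raban} D. Raban. How should we aggregate ratings? Accounting for personal rating scales via Wasserstein barycenters. arXiv:2410.00865, 2024.

\bibitem{TKV} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. arXiv:1709.02707, 2017.

\bibitem{Tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{VSG} O. Villemaud, S. Sankagiri and M. Grossglauser. Ranking items from discrete ratings: the cost of unknown user thresholds. arXiv:2510.01871, 2025.

\bibitem{VKVK} R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019. arXiv:1902.04553.

\bibitem{WS} J. Wang and N. Shah. Your 2 is my 1, your 3 is my 9: handling arbitrary miscalibrations in ratings. \emph{AAMAS}, 2019.

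\end{thebibliography}
\end{document}
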